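# A Midpoint Proof of the Fixed-Rank Bound for Sparse RKHS-Tucker Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a field from scattered noisy measurements requires controlling the error at locations that were never observed. For Tucker models with factors in reproducing kernel Hilbert spaces (RKHSs), Liu et al. [1] bound this error by a truncation term $r^{-s}$ plus a sampling term $\sqrt{(r^d+\log(1/\delta))/n}$. They obtain the second term by appealing to kernel regression theory and local Rademacher complexities. We give a short, self-contained proof that uses one scalar Chernoff bound and the midpoint inequality for convex functions. It needs no symmetrization, chaining, covering numbers or matrix concentration. It treats penalized and constrained estimators together, requires no curvature assumption, and gives a larger truncation exponent.

## 1 Introduction

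Sparse reconstruction seeks a function of $d$ variables from $n$ noisy point values. A functional Tucker model keeps $r$ factor functions per variable and fits a core tensor with $r^d$ entries. The main theorem of Liu et al. [1, Theorem 1] quantifies the resulting trade-off between truncation and sampling.

The truncation term is a direct spectral calculation, so the difficulty lies in the sampling term. The eigenfunctions need not be uniformly bounded, the empirical Gram matrix may be singular, and the noise is unbounded. Moreover, $r^d$ and $\log(1/\delta)$ must enter additively, with no factor $\log n$. For this step, [1, Appendix C] refers to the theory in [3, 5].

Convexity offers a shorter route. Call a function *atypical* if its empirical excess loss is far from its expectation. A fixed function near the target is atypical with exponentially small probability, so by Fubini's theorem the atypical functions occupy very little volume. On the other hand, suppose that some function at a prescribed distance from the target fits the data well. Then for every function close to the target, either it or its midpoint with the good fit is atypical. In dimension $N$, this forces the atypical functions to fill a fraction $12^{-N}$ of a ball. Comparing the two volumes proves the theorem.

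This paper makes three contributions. 1) It proves the fixed-rank bound and its sample-complexity corollary from two elementary lemmas, with explicit constants. 2) It removes the local curvature assumption used in [1] and raises the truncation exponent from $s=\beta v-(\beta+1)/2$ to $\beta v$. 3) It shows that kernel boundedness and regularization, which appear in the proof in [1] but not in the theorem statement, cannot be omitted. The complete proof is in Appendix A.

## 2 Related Work

**Localized empirical processes.** The excess-risk rate $(D+\log(1/\delta))/n$ in dimension $D$ is classical for bounded regression; see [3] and [8, Section 5.1]. Those proofs combine symmetrization, contraction, Talagrand's inequality and a fixed-point argument. Puchkin and Zhivotovskiy [11] reach the same rate for a class of bounded exp-concave losses, using peeling and chaining. Mehta's single-net argument [9] is more elementary but loses a factor $\log n$. The rate itself is therefore not new, and our contribution is the proof.

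**Direct analyses of ridge regression.** Caponnetto and De Vito [5] use operator concentration, and a power of $\log(1/\delta)$ multiplies their bound. Hsu, Kakade and Zhang [7] treat covariance error, misspecification and noise with separate matrix and vector tail inequalities. Mourtada and Rosasco [10] give a short proof by exchangeability and operator convexity, but it bounds only the expected risk, in a well-specified model.

**Convexity and volume arguments.** The closest work in spirit is that of Audibert and Catoni [2], who integrate scalar exponential moments against Lebesgue measure on the parameter set. They obtain the rate above, under weaker noise assumptions, for a randomized PAC-Bayesian estimator and its mean. Our midpoint step lets an averaging argument apply to the least-squares minimizer itself.

The ingredients of that step are old. Pulling a distant minimizer back to a sphere is the argument of Hjort and Pollard [6, Lemma 2]. Combining midpoints with Lebesgue measure goes back to Sierpiński's work on measurable convex functions [12]. Measuring a shrunken copy of a convex body is familiar from Blum and Kalai [4]. We know of no earlier source for their combination in Lemma 2. That lemma replaces what a net argument would do with a covering bound and separate approximation lemmas for linear and quadratic forms [14, Chapter 4].

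## 3 Methodology

### 3.1 Problem setup and RKHS-Tucker estimators

**Sparse observations.** Let $\rho=\rho_1\otimes\cdots\otimes\rho_d$ be a probability measure on $\mathcal Z=\mathcal Z_1\times\cdots\times\mathcal Z_d$. Write $\|\cdot\|$ for the $L^2(\rho)$ norm and $\|\cdot\|_\infty$ for the supremum norm. The data are $y_i=u(z_i)+\varepsilon_i$ for $1\le i\le n$. The pairs $(z_i,\varepsilon_i)$ are independent, $z_i\sim\rho$, and

$$
\mathbb E[e^{t\varepsilon_i}\mid z_i]\le e^{\sigma^2t^2/2}\qquad\text{for all }t\in\mathbb R. \tag{1}
$$

The empirical loss is $L_n(f)=\frac1n\sum_{i=1}^n(f(z_i)-y_i)^2$.

**Tensor-product RKHS.** Mode $j$ has a kernel $k_j$, whose integral operator has positive eigenvalues $\lambda_{j,m}$ and orthonormal eigenfunctions $\phi_{j,m}$. The product kernel $K=\prod_jk_j$ has RKHS $\mathcal H$ and integral operator $T$, with eigenpairs

$$
\Lambda_{\boldsymbol m}=\prod_{j=1}^d\lambda_{j,m_j},\qquad
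\Phi_{\boldsymbol m}=\bigotimes_{j=1}^d\phi_{j,m_j},\qquad \boldsymbol m\in\mathbb N^d. \tag{2}
$$

As in the paragraph "Statistical error" of [1, Appendix C], the kernel is bounded: $K(z,z)\le\kappa^2$. We use two basic facts about RKHSs [13, Chapter 4]. First, with eigenfunctions represented by their versions in $\mathcal H$, the functions $\sqrt{\Lambda_{\boldsymbol m}}\,\Phi_{\boldsymbol m}$ are orthonormal in $\mathcal H$. Second, $\|f\|_\infty\le\kappa\|f\|_{\mathcal H}$ for all $f\in\mathcal H$.

**Rank-$r$ estimators.** Let

$$
V_r=\operatorname{span}\{\Phi_{\boldsymbol m}:\boldsymbol m\in\{1,\dots,r\}^d\},
$$

and let $P_r$ be the $L^2(\rho)$ projection onto $V_r$. The elements of $V_r$ are the Tucker models with factors $\phi_{j,1},\dots,\phi_{j,r}$ and an arbitrary core. The model class $\mathcal F_r$ may be $V_r$ or any subset of it, convex or not, that contains $P_ru$. The approximation step in [1] uses this same containment.

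Liu et al. describe $\hat u_r$ as an empirical estimator with a regularization parameter, without fixing its objective. We cover both usual choices. Fix $\delta\in(0,1)$, any constant $\alpha>0$, and any positive $R\ge\|u\|_{\mathcal H}$. This norm is finite under the hypotheses below, by (6). Put

$$
\eta=\frac{r^d+\log(1/\delta)}n,\qquad \lambda=\alpha\eta,\qquad M=\sigma+\kappa R.
$$

- The *penalized* estimator minimizes $L_n(f)+\lambda\kappa^2\|f\|_{\mathcal H}^2$ over $\mathcal F_r$. It requires no knowledge of $R$ or $\sigma$.
- The *constrained* estimator minimizes $L_n(f)$ over $\mathcal F_r$ subject to $\|f\|_{\mathcal H}\le R$, or alternatively subject to $\|f\|_\infty\le\kappa R$. It does not depend on $\delta$, and one may take $\alpha=1$.

Compare either minimizer with $P_ru$, using $\|P_ru\|_{\mathcal H}\le R$ and $\|f\|_\infty\le\kappa\|f\|_{\mathcal H}$. This gives

$$
\hat u_r\in V_r,\qquad L_n(\hat u_r)+\lambda\|\hat u_r\|_\infty^2\le L_n(P_ru)+\lambda M^2. \tag{3}
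$$

The proof uses nothing else about the estimator, so we call any $\hat u_r$ satisfying (3) a *rank-$r$ RKHS-Tucker estimator*.

### 3.2 Reconstruction analysis

**Theorem 1 (Fixed-rank sparse reconstruction).** *In the setting of Section 3.1, suppose that 1) the points $z_i$ are i.i.d. with law $\rho$; 2) the noise obeys (1); 3) $T$ has the product spectrum (2); 4) $u=T^vg$ with $v>1/2$ and $\|g\|\le C_g$; and 5) $\lambda_{j,m}\le K_0m^{-\beta}$ with $\beta(2v-1)>1$. Let $n,r\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every rank-$r$ RKHS-Tucker estimator satisfies*

$$
\|\hat u_r-u\|\le C_A\,r^{-\beta v}+C_S\sqrt{\frac{r^d+\log(1/\delta)}n}, \tag{4}
$$

*and hence*

$$
\|\hat u_r-u\|\le C_A\,r^{-s}+C_S\sqrt{\frac{r^d+\log(1/\delta)}n},\qquad s=\frac{\beta(2v-1)-1}2. \tag{5}
$$

*Here $C_A=4AK_0^{dv}C_g$ and $C_S=8M\sqrt{\alpha A^3}$, where $A=\max\{1,\,3\cdot10^5/\alpha\}$.*

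Inequality (5) is the conclusion of [1, Theorem 1]. The constants do not depend on $n$, $r$ or $\delta$, and no relation among these three is required.

**Corollary 1 (Sample complexity).** *Under the same hypotheses, take $r_\star\asymp n^{1/(2s+d)}$. There is a constant $C$, independent of $n$, $\epsilon$ and $\delta$, such that $\|\hat u_{r_\star}-u\|<\epsilon$ with probability at least $1-\delta$ whenever*

$$
n\ge\Big(\frac C\epsilon\Big)^{\frac{2(\beta(2v-1)-1+d)}{\beta(2v-1)-1}}+\frac{C^2\log(1/\delta)}{\epsilon^2}.
$$

*With $r_\star\asymp n^{1/(2\beta v+d)}$ instead, the first exponent drops from $2+d/s$ to $2+d/(\beta v)$.*

## 4 Analysis of the Assumptions

Section 3.1 takes two conditions from the appendix of [1] that its theorem statement does not list. The following examples show that neither can simply be dropped. They play no part in the proof.

**Without a bounded kernel.** Take $d=1$, $\mathcal Z=\{1,2,\dots\}$, $\rho(\{m\})=2^{-m}$ and no noise. Let $\phi_m=2^{m/2}\mathbf 1_{\{m\}}$ have eigenvalue $m^{-\beta}$. For every sign sequence $\xi$, the field $u=\sum_m\xi_mm^{-\beta v-1}\phi_m$ satisfies hypotheses 1)–5).

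Draw the signs independently and uniformly. With probability at least $1/2$, the point $m_n=\lceil\log_2(2n)\rceil$ is not sampled, and the data are then independent of $\xi_{m_n}$. So for any sequence of estimators,

$$
q_n(\xi)=\mathbb P\big(\|\hat u-u\|\ge m_n^{-\beta v-1}\mid\xi\big)
$$

has mean at least $1/4$. By the reverse Fatou lemma, some fixed $\xi$ has $\limsup_nq_n(\xi)\ge1/4$. But (5), with $\delta=1/8$ and $r\asymp n^{1/(2s+1)}$, would give a polynomially small error and hence $q_n(\xi)\le1/8$ for all large $n$.

**Without regularization.** Take $d=r=1$, $\rho$ uniform on $[0,1]$, $u=0$ and independent standard Gaussian noise. Complete $\phi_1(z)=\sqrt3\,z$ to an orthonormal sequence of polynomials, with eigenvalues decaying fast enough that the kernel is bounded.

Given the sample points, the ordinary least-squares coefficient is a centered Gaussian with variance $1/(3\sum_iz_i^2)$. For $0<\tau<1$, all $z_i$ are at most $\tau$ with probability $\tau^n$. The error is therefore at least $1/(\tau\sqrt{3n})$ with probability at least $\tau^n/4$. For $\delta=\tau^n/5$, the right side of (5) is only $O(\sqrt{\log(1/\tau)})$ as $\tau\to0$.

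## 5 Conclusion

The fixed-rank reconstruction bound follows from a tail estimate for a single function and a volume comparison for midpoints. The tensor structure enters only through the dimension $r^d$ and the spectral estimates for $u$.

Two limitations remain. First, the numerical constants are large and have not been optimized. Second, like the theorem in [1], the result concerns spectral factors and independent sampling. It does not analyze the learned factors, fixed sensors or PDE loss of the PhysFTM algorithm in that paper.

## References

[1] Z. Liu, J. Huang, J. Hu, Y. Mi, H. Cai, W. Shen, Z. Zhang, R. Peng, G. Zhang and Z. Liu. Physics-informed functional Tucker method with RKHS factors for sparse spatiotemporal reconstruction. arXiv:2611.03717, 2026.

[2] J.-Y. Audibert and O. Catoni. Linear regression through PAC-Bayesian truncation. arXiv:1010.0072, 2010.

[3] P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537, 2005.

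[4] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

[5] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368, 2007.

[6] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993; arXiv:1107.3806.

[7] D. Hsu, S. M. Kakade and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14(3):569–600, 2014.

[8] V. Koltchinskii. *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Springer, 2011.

[9] N. A. Mehta. Fast rates with high probability in exp-concave statistical learning. *AISTATS*, 2017; arXiv:1605.01288.

[10] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

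[11] N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. *COLT*, 2023; arXiv:2302.10726.

[12] W. Sierpiński. Sur les fonctions convexes mesurables. *Fundamenta Mathematicae*, 1, 1920.

[13] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Theoretical Analysis of the Reconstruction Error

**Approximation error.** The source condition says that $u=\sum_{\boldsymbol m}\Lambda_{\boldsymbol m}^vg_{\boldsymbol m}\Phi_{\boldsymbol m}$ with $\sum_{\boldsymbol m}g_{\boldsymbol m}^2\le C_g^2$. Since $\Lambda_{\boldsymbol m}\le K_0^d$ and $v>1/2$, the series converges in $\mathcal H$, and we identify $u$ with its sum. Then

$$
\|P_ru\|_{\mathcal H}^2\le\|u\|_{\mathcal H}^2=\sum_{\boldsymbol m}\Lambda_{\boldsymbol m}^{2v-1}g_{\boldsymbol m}^2\le K_0^{d(2v-1)}C_g^2. \tag{6}
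$$

Every index discarded by $P_r$ has some $m_j>r$, so $\Lambda_{\boldsymbol m}\le K_0^dr^{-\beta}$ for such an index. Parseval's identity gives the usual spectral cut-off bound

$$
\|u-P_ru\|\le K_0^{dv}C_g\,r^{-\beta v}. \tag{7}
$$

**Statistical error.** This part does not involve kernels. For a bounded measurable function $h$, define

$$
G(h)=L_n(u+h)-L_n(u)=\frac1n\sum_{i=1}^n\big(h(z_i)^2-2\varepsilon_ih(z_i)\big).
$$

The function $G$ is convex and $G(0)=0$. The first lemma is a standard Chernoff calculation.

**Lemma 1 (One function).** *Let $a,b>0$ with $b\ge\sigma$. For a fixed $h$ with $\|h\|\le a$ and $\|h\|_\infty\le b$,*

$$
\mathbb P\Big(\big|G(h)-\|h\|^2\big|\ge\frac{a^2}{32}\Big)\le2\exp\Big(-\frac{na^2}{24576\,b^2}\Big).
$$

*Proof.* Let $|t|\le1/(2b^2)$ and $q=t+2\sigma^2t^2$. Then $|q|\le2|t|$ and $|q|h^2\le1$. Apply (1), and then $e^x\le1+x+x^2$ for $|x|\le1$:

$$
\mathbb E\,e^{t(h(z_i)^2-2\varepsilon_ih(z_i))}
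\le\mathbb E\,e^{qh(z_i)^2}
\le1+q\|h\|^2+q^2b^2\|h\|^2
\le e^{t\|h\|^2+6t^2a^2b^2}.
$$

By independence and Markov's inequality, each tail has probability at most $\exp\big(-na^2(|t|/32-6t^2b^2)\big)$, with $t$ of the corresponding sign. Take $|t|=1/(384b^2)$. ∎

The second lemma passes from one function to all functions.

**Lemma 2 (Midpoints).** *Let $(W,\|\cdot\|_*)$ be a normed space of finite dimension $N\ge1$. Let $F:W\to\mathbb R$ be a jointly measurable random convex function with $F(0)=0$. Suppose that*

$$
\mathbb P\big(\big|F(x)-\|x\|_*^2\big|\ge1/32\big)\le p\qquad\text{for each fixed }x\text{ with }\|x\|_*\le1.
$$

*Then, with probability at least $1-12^Np$, every $x\in W$ with $F(x)\le1/8$ has $\|x\|_*<1$.*

*Proof.* Let $B$ be the closed unit ball, and normalize Lebesgue measure so that $\operatorname{vol}B=1$. Define the atypical set

$$
S=\big\{x\in B:\big|F(x)-\|x\|_*^2\big|\ge1/32\big\}.
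$$

Fubini's theorem gives $\mathbb E\operatorname{vol}S\le p$. By Markov's inequality, $\operatorname{vol}S<12^{-N}$ with probability at least $1-12^Np$.

On this event, suppose that $F(x)\le1/8$ and $\|x\|_*\ge1$. By convexity and $F(0)=0$, the unit vector $x_0=x/\|x\|_*$ also has $F(x_0)\le1/8$. For any $y\in\frac14B$, the midpoint $c=(x_0+y)/2$ has $3/8\le\|c\|_*\le5/8$. If neither $y$ nor $c$ were in $S$, we would get

$$
\frac7{32}=2\Big(\frac9{64}-\frac1{32}\Big)<2F(c)\le F(x_0)+F(y)<\frac18+\frac1{16}+\frac1{32}=\frac7{32},
$$

which is impossible. Hence $\frac14B\subseteq S\cup(2S-x_0)$. Taking volumes gives $4^{-N}\le(1+2^N)\operatorname{vol}S\le3^N\operatorname{vol}S$, contrary to $\operatorname{vol}S<12^{-N}$. ∎

We now apply Lemma 2 in a norm chosen so that Lemma 1 holds throughout the unit ball.

**Proposition 1 (Oracle inequality).** *Let $V$ be a linear space of bounded measurable functions, of dimension $D\ge1$. Fix $w\in V$ and $\lambda,M>0$ with $\sigma,\|u\|_\infty,\|w\|_\infty\le M$. Set*

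$$
\mu=\max\Big\{\lambda,\ 3\cdot10^5\,\frac{D+\log(1/\delta)}n\Big\},\qquad a=4\|w-u\|+8M\sqrt\mu.
$$

*With probability at least $1-\delta$, every $f\in V$ with*

$$
L_n(f)+\lambda\|f\|_\infty^2\le L_n(w)+\lambda M^2
$$

*satisfies $\|f-u\|\le(\mu/\lambda)\,a$.*

*Proof.* Put $b=a\sqrt{2/\mu}$, so that $b\ge2M\ge\sigma$. On $W=V+\mathbb Ru$, which has dimension at most $D+1$, define

$$
\|h\|_*^2=\frac{\|h\|^2}{a^2}+\frac{\|h\|_\infty^2}{b^2},\qquad
F(h)=\frac{G(h)}{a^2}+\frac{\|h\|_\infty^2}{b^2}.
$$

Then $\|\cdot\|_*$ is a norm, $F$ is convex with $F(0)=0$, and $F(h)-\|h\|_*^2=(G(h)-\|h\|^2)/a^2$. On the unit ball we have $\|h\|\le a$ and $\|h\|_\infty\le b$. So Lemma 1 supplies the hypothesis of Lemma 2 with

$$
p=2e^{-n\mu/49152}\le2e^{-6D}\delta.
$$

Lemma 1 also applies to $w-u$, because $\|w-u\|\le a/4$ and $\|w-u\|_\infty\le2M\le b$. Therefore, outside an event of probability at most $(12^{D+1}+1)p\le(312/e^6)^D\delta\le\delta$, the conclusion of Lemma 2 holds and

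$$
G(w-u)\le\frac{a^2}{16}+\frac{a^2}{32}.
$$

Assume both, take $f$ as in the statement, and let $h=f-u$. Since $\frac12\|h\|_\infty^2\le\|f\|_\infty^2+M^2$ and $2\lambda M^2\le2\mu M^2\le a^2/32$,

$$
G(h)+\frac\lambda2\|h\|_\infty^2\le G(w-u)+2\lambda M^2\le\frac{a^2}8.
$$

Let $\theta=\lambda/\mu\in(0,1]$. Convexity gives $G(\theta h)\le\theta G(h)$, so

$$
a^2F(\theta h)=G(\theta h)+\frac{\mu\theta^2}2\|h\|_\infty^2
\le\theta\Big(G(h)+\frac\lambda2\|h\|_\infty^2\Big)\le\frac{a^2}8.
$$

By Lemma 2, $\|\theta h\|_*<1$. Hence $\|h\|\le a/\theta$. ∎

**Proof of Theorem 1.** Apply Proposition 1 with $V=V_r$, $D=r^d$, $w=P_ru$ and $\lambda=\alpha\eta$, so that $\mu=A\alpha\eta$. By (6), both $\|u\|_\infty$ and $\|P_ru\|_\infty$ are at most $\kappa R\le M$. Condition (3) is exactly the condition on $f$. Thus, with probability at least $1-\delta$,

$$
\|\hat u_r-u\|\le4A\|P_ru-u\|+8M\sqrt{\alpha A^3}\,\sqrt\eta.
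$$

Substituting (7) gives (4). Since $\beta v=s+(\beta+1)/2>s$, (5) follows. ∎

If a further restriction on the core excludes $P_ru$ from $\mathcal F_r$, the penalized and constrained estimators can be compared with any fixed $w\in\mathcal F_r$ having $\|w\|_{\mathcal H}\le R$. The same proof then gives the bound $4A\|w-u\|+C_S\sqrt\eta$.

**Balanced rate and sample complexity (proof of Corollary 1).** For $r_\star\asymp n^{1/(2s+d)}$, both $r_\star^{-s}$ and $\sqrt{r_\star^d/n}$ have order $n^{-s/(2s+d)}$. By (5), there is a constant $C'$ such that, with probability at least $1-\delta$,

$$
\|\hat u_{r_\star}-u\|\le C'n^{-s/(2s+d)}+C'\sqrt{\frac{\log(1/\delta)}n}.
$$

Take $C=3C'$. The first exponent in Corollary 1 equals $(2s+d)/s$, so the condition on $n$ makes each term at most $\epsilon/3$. Starting from (4) replaces $s$ by $\beta v$ throughout. ∎

**The Matérn-$3/2$ case.** For this kernel and a second-order source condition, [1] takes $\beta=4$ and $v=2$, so $s=11/2$. At fixed confidence, (5) recovers their rate $n^{-11/(22+2d)}$. Inequality (4) with $r\asymp n^{1/(16+d)}$ improves it to $n^{-8/(16+d)}$.
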